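# Narrow Hard Attention: A Tale of Two Bits

Claude

*Autonomous unpublished manuscript*

> *"It is a far, far narrower thing that I do, than I have ever done."* (after Dickens)

## Abstract

Finite-precision transformers with unique hard attention recognize the star-free languages when ties are broken to the right, and the fragment $\mathbf{LTL}[\Diamond^-]$ of linear temporal logic when ties are broken to the left. The known constructions widen the residual stream as the language becomes more complex. We prove that this is unnecessary: there is no width hierarchy. Every star-free language is recognized by a future-masked rightmost transformer in which each position carries its input symbol and **two writable bits**, with no positional encodings, padding or chain of thought. On the leftmost side, one bit suffices for all of $\mathbf{LTL}[\Diamond^-]$. If padding is allowed, the depth of the two-bit transformer and the amount of padding are polynomial in the size of a formula for the language, and independent of the input length. Consequently, a single fixed layer, applied repeatedly, recognizes every star-free language when given a suitable prompt.

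## 1 Introduction

Several idealizations of the transformer now have exact characterizations. For finite-precision **unique hard attention transformers** (UHATs) with strict future masking and no positional encodings, the answer depends on tiebreaking. Rightmost tiebreaking gives the star-free languages, which are those definable in linear temporal logic (Yang et al., 2024). Leftmost tiebreaking gives the fragment $\mathbf{LTL}[\Diamond^-]$ (Jerad et al., 2025), which also describes the fixed-precision soft-attention model of Li and Cotterell (2025).

In these results the precision is finite, but the width is chosen after the language. The constructions give each subformula its own coordinate, and in the normal form of Jerad et al. (2025) the representation doubles in length at every layer. Hardware, however, bounds the number of bits in the whole residual vector. What can transformers recognize when both precision and width are fixed?

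One would expect a strict hierarchy. There are only finitely many layers of each width. A position cannot hold the state of a large automaton, and without positional encodings there is no evident way to spread that state over several positions.

We show that the hierarchy collapses. Two writable bits per position give rightmost UHATs their full power, and one bit does so for leftmost UHATs. Any model that recognizes all these languages must distinguish the input symbols, so these streams are within a constant number of bits of the minimum. We also quantify the cost in depth, and derive a universal layer for each side.

## 2 Transformer Idealization

Fix an alphabet $\Sigma$. Constants in $O(\cdot)$ may depend on it.

**Finite precision.** Residual vectors range over a finite set $\Gamma$. A **layer** consists of a scoring function $\mathrm{score}\colon\Gamma\times\Gamma\to\mathbb R$ and an update $f\colon\Gamma\times(\Gamma\cup\{\bot\})\to\Gamma$.

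**Masking and tiebreaking.** On input $\gamma_1\gamma_2\cdots$, position $t$ selects a position $t^*<t$ that maximizes $\mathrm{score}(\gamma_t,\gamma_{t^*})$. It takes the leftmost ($\blacktriangleleft$) or the rightmost ($\blacktriangleright$) maximizer, and outputs $f(\gamma_t,\gamma_{t^*})$. Position $1$ outputs $f(\gamma_1,\bot)$.

**No positional encodings.** A UHAT embeds $w\,\mathrm{EOS}$ symbol by symbol, applies a fixed list of layers, and accepts according to the final value at EOS. Its **depth** is the number of layers.

**Width.** In a **$b$-bit UHAT**, each position holds its input symbol and $b$ bits, initially zero. Layers may change only the bits. The string is accepted if the first bit at EOS ends up equal to $1$. Appendix B.2 implements our one-bit and two-bit layers with dot-product attention, residual connections and ReLU networks.

**Padding.** Where we say so explicitly, the input is $w\,\square^m\,\mathrm{EOS}$, for a blank $\square\notin\Sigma$ and a number $m$ that does not depend on $w$.

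| Tiebreaking | Languages | Writable state | Depth | Note |
|---|---|---|---|---|
| $\blacktriangleright$ | star-free | grows with the formula | $O(s)$ | Yang et al. (2024) |
| $\blacktriangleleft$ | $\mathbf{LTL}[\Diamond^-]$ | grows with the formula | $O(s)$ | Jerad et al. (2025) |
| $\blacktriangleright$ | star-free | **2 bits** | $2^{\mathrm{poly}(s)}$ | Thm. 3(a) |
| $\blacktriangleright$, padded | star-free | **2 bits** | $\mathrm{poly}(s)$ | Thm. 3(b) |
| $\blacktriangleleft$ | $\mathbf{LTL}[\Diamond^-]$ | **1 bit** | depends on the language | Thm. 6 |

*Table 1: Constructions for a formula of size $s$. Each works at all input lengths.*

## 3 The Golden Thread

This section explains the idea of the proof and what follows from it.

### 3.1 Collapse

Call the two bits $A$ and $B$. We use $A$ for storage and $B$ as a probe. By alternately shifting $B$ one position to the right and conjoining it with a local test, every position can check for any fixed pattern in its recent past. The difficulty is to store the values of many nested subformulas on the single track $A$.

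Suppose the input were cut into long blocks. Each block could then keep one **record**, holding the values of all subformulas at the start of the block, with one position per value. The rest of the block can be replayed from the record whenever it is needed. This exchanges the two axes of the computation: subformulas are laid out along positions, and the symbols of a block are processed along layers.

Such cuts cannot always be computed. On the input $aa\cdots a$, all positions beyond the depth of the transformer hold the same value. Two observations remove this obstacle.

*(i)* Two bits suffice to compute cuts such that every block is either long or is immediately preceded by many copies of itself.

*(ii)* A formula cannot count many repetitions, so reading a block of the second kind changes none of its temporal subformulas.

So every block that can change the state has room for a record.

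**Theorem 1 (Informal).** *Two-bit $\blacktriangleright$ UHATs recognize exactly the star-free languages. One-bit $\blacktriangleleft$ UHATs recognize exactly $\mathbf{LTL}[\Diamond^-]$.*

### 3.2 Cost

The simulation runs a bounded distance behind the input. A few blanks let it finish. Without them, we handle the last symbols by enumeration, which takes more layers.

**Theorem 2 (Informal).** *With padding, a UHAT with $L$ layers and $d$-bit residual vectors can be replaced by a two-bit UHAT of depth $\mathrm{poly}(L,2^d)$. The exponential dependence on $d$ is necessary.*

### 3.3 Implications

Depth cannot be replaced by width, since the depth hierarchy of UHATs is strict even at unbounded width (Yang et al., 2024). Theorem 1 shows that width can always be replaced by depth. In particular, once two writable bits are available, the size of the residual stream alone never prevents a UHAT from recognizing a language.

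There are only finitely many two-bit layers, so a two-bit UHAT is a string over a finite alphabet of instructions. That string can be supplied as a prompt to one fixed layer (§7.2).

## 4 Linear Temporal Logic

Formulas are built from atoms $\pi_a$ for $a\in\Sigma$, the connectives $\neg$ and $\wedge$, and the operator $\mathbf S$. For $w=w_1\cdots w_T$ and $1\le t\le T+1$:

- $w,t\models\pi_a$ iff $t\le T$ and $w_t=a$.
- $w,t\models\varphi\,\mathbf S\,\chi$ iff $\chi$ holds at some $t'<t$ and $\varphi$ holds at every position strictly between $t'$ and $t$.

A formula $\psi$ defines the language $\mathbb L(\psi)=\{w : w,T+1\models\psi\}$. Its **size** is its number of distinct subformulas. We write $\Diamond^-\chi$ for $\mathrm{true}\,\mathbf S\,\chi$. The fragment $\mathbf{LTL}[\Diamond^-]$ has no other temporal operator.

We use two known facts.

- A language is star-free iff some formula defines it (Kamp, 1968; McNaughton and Papert, 1971; Gabbay et al., 1980).
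- A language is definable in $\mathbf{LTL}[\Diamond^-]$ iff it is recognized by a **partially ordered** DFA, that is, one whose only cycles are self-loops (Brzozowski and Fich, 1980; Li and Cotterell, 2025).

The next lemma is the translation of Yang et al. (2024) and Jerad et al. (2025), with its size recorded. Appendix B.1 gives the proof.

**Lemma 1.** *A UHAT with $L\ge1$ layers over $\Gamma$ has an equivalent formula of size $O(L|\Gamma|^3)$. If all layers use $\blacktriangleleft$, the formula is in $\mathbf{LTL}[\Diamond^-]$.*

## 5 B-RASP with Two Registers

A B-RASP program (Yang et al., 2024) creates a new Boolean vector at every step. A **two-register program** instead overwrites two vectors $A$ and $B$. Writing $x_t$ for the symbol at position $t$, its instructions are

$$
\begin{aligned}
&\text{(P)} & (A(t),B(t)) &:= f(x_t,A(t),B(t)),\\
&\text{(Y)} & B(t) &:= \blacktriangleright_{t'}\,[\,t'<t,\ 1\,]\ \ B(t') : v,\\
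&\text{(S)} & B(t) &:= \blacktriangleright_{t'}\,[\,t'<t,\ B(t')\,]\ \ A(t') : v.
\end{aligned}
$$

Here $f$ is any function and $v\in\{0,1\}$ is a default. Instruction (Y) copies $B$ from the preceding position. Instruction (S) copies $A$ from the most recent position at which $B=1$. Both return $v$ if there is no such position.

All positions execute an instruction simultaneously. Each instruction is one layer of a two-bit $\blacktriangleright$ UHAT.

## 6 Two Bits Suffice for LTL

Our main result is proved in Appendix C.

**Theorem 3.** *Let $\psi$ be a formula of size $s$.*

*(a) There is a two-register program of length $2^{O(s^8)}$ that accepts $w\,\mathrm{EOS}$ iff $w\in\mathbb L(\psi)$.*

*(b) There are $m_0=O(s^8)$ and a two-register program of length $O(s^{13})$ that, for every $m\ge m_0$, accepts $w\,\square^m\,\mathrm{EOS}$ iff $w\in\mathbb L(\psi)$.*

Together with Lemma 1, this gives the collapse.

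**Corollary 4.** *Two-bit $\blacktriangleright$ UHATs recognize exactly the star-free languages. Every UHAT with $L$ layers and $|\Gamma|\le2^d$ has an equivalent padded two-bit $\blacktriangleright$ UHAT whose depth and padding are $(L2^d)^{O(1)}$.*

The dependence on $d$ is optimal up to the constant in the exponent (Appendix D.1).

**Proposition 5.** *Fix $b$. For each $d$, some language over three symbols has a $\blacktriangleright$ UHAT with $O(d)$ layers and $|\Gamma|=2^{O(d)}$, while every $b$-bit UHAT for it has depth $\Omega(2^d)$, with any fixed padding.*

## 7 One Bit and One Layer

### 7.1 The Leftmost Side

A partially ordered DFA changes state only a bounded number of times. Its possible histories can therefore be tested one after another, and no records are needed (Appendix D.2).

**Theorem 6.** *One-bit $\blacktriangleleft$ UHATs recognize exactly the languages definable in $\mathbf{LTL}[\Diamond^-]$.*

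This is optimal. If the input positions cannot be written to, then $a$ and $aa$ look the same to EOS, however many bits EOS itself has.

### 7.2 A Universal Layer

**Theorem 7.** *There are a finite prompt alphabet $\Pi$, an embedding, an acceptance rule and a single $\blacktriangleright$ layer $U$, all depending only on $\Sigma$, with the following properties.*

1. *For $\pi\in\Pi^*$ and $w\in\Sigma^*$, the decision after $j$ applications of $U$ to $\pi\,w\,\mathrm{EOS}$ is the same for all $j\ge3|\pi|$.*
2. *As $\pi$ varies, the languages of accepted strings $w$ are exactly the star-free languages over $\Sigma$.*

*The same holds for a single $\blacktriangleleft$ layer and $\mathbf{LTL}[\Diamond^-]$.*

The layer generates no tokens, and the number of iterations does not depend on the input. The proof is in Appendix D.3.

## 8 Discussion and Conclusion

The characterizations of both sides of unique hard attention remain true when the whole residual stream is fixed in advance.

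**Krohn–Rhodes decompositions.** The theorem of Krohn and Rhodes (1965) recognizes a star-free language by a cascade of two-state reset automata, each of which sees the states of all earlier ones. Instructions (Y) and (S) are two-state reset automata. Theorem 3 therefore turns the cascade into a simple chain. Its components come from one finite list, and each sees only the input symbol and two bits from its predecessor.

**Outputs at every position.** With $2+j$ bits, every position can output whether its prefix belongs to each of $j$ given star-free languages (Appendix C.7). So the same overhead of two bits applies to sequence labeling and to selecting a next-symbol distribution.

**Soft attention.** By Li and Cotterell (2025), every language recognized in their soft-attention model lies in $\mathbf{LTL}[\Diamond^-]$. By Theorem 6, it has a one-bit leftmost UHAT, whatever the width of the original model.

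## Limitations

We do not know whether one writable bit suffices on the rightmost side. Nor do we know whether polynomial depth is possible without padding. The exponents in Theorem 3 are not optimized, and we make no claim about learnability. Width is measured between layers: in the implementation of Appendix B.2, one coordinate briefly holds a four-bit integer between the attention and feedforward sublayers.

## A Related Work

**Finite-precision characterizations.** The closest results are those of Yang et al. (2024) and Jerad et al. (2025). Later work treats local attention (Li and Cotterell, 2026), rotary encodings (Jerad et al., 2026), floating-point evaluation order (Nowak et al., 2026) and succinctness (Bergsträßer et al., 2025). To our knowledge, no earlier construction recognizes all star-free languages with a residual alphabet that is independent of the language.

**Narrow and universal transformers.** Yun et al. (2020) prove universal approximation at fixed width, for a fixed input length and real-valued activations. Qiu et al. (2025) and Li and Wang (2025) obtain Turing completeness through chain of thought. Giannou et al. (2023) program a looped transformer through its input, using positional addresses and a scratchpad. The interpreter in Theorem 7 follows that general idea, and its content lies in the fact that a finite instruction set suffices. Liu et al. (2026) study fixed universal transformers for classes of given depth and dimension.

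**Bounded-width computation.** Barrington (1989) evaluates Boolean formulas in constant width. That method handles position-wise operations, but does not by itself pass through nested attention. Salo (2022) constructs finitely generated universal groups of reversible cellular automata. This is a related phenomenon, in which information moves in both directions and universality is up to group embedding.

**Cutting strings.** The alternative between well-separated markers and local periodicity goes back to Krieger (1982), and also underlies string synchronizing sets (Kempa and Kociumaka, 2019). Lemma 5 applies the bit-by-bit ruling-set algorithm of Awerbuch et al. (1989), with substrings as identifiers.

## B Background

### B.1 Proof of Lemma 1

Suppose that formulas $\theta_\gamma$, for $\gamma\in\Gamma$, say which value a position holds before a layer. Initially they are Boolean combinations of atoms, since EOS is the position at which no atom holds. For $Y\subseteq\Gamma$, put $\theta_Y=\bigvee_{\gamma\in Y}\theta_\gamma$.

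Fix $\gamma,\eta\in\Gamma$. Under the query $\gamma$, let $E$ be the set of values with the same score as $\eta$, and $G$ the set of values with a greater score. A position holding $\gamma$ reads $\eta$ iff

$$
\neg\Diamond^-\theta_G\wedge(\neg\theta_E\ \mathbf S\ \theta_\eta)\quad\text{under }\blacktriangleright,
\qquad
\neg\Diamond^-\theta_G\wedge\Diamond^-(\theta_\eta\wedge\neg\Diamond^-\theta_E)\quad\text{under }\blacktriangleleft.
$$

It reads $\bot$ iff $\neg\Diamond^-\mathrm{true}$. The formulas for the next layer are disjunctions of these cases, each conjoined with $\theta_\gamma$. This adds $O(|\Gamma|^3)$ subformulas per layer. Acceptance is a disjunction of the final formulas. ∎

### B.2 Standard Layers

Represent a position by a one-hot symbol and the coordinates $A$ and $B$. For (Y), use the score $0$. For (S), use the score $B(t')$. In both cases the head adds $2A(t^*)+4B(t^*)+8$ to coordinate $B$, and it adds $0$ at the first position.

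The resulting integer lies in $\{0,\dots,15\}$. It determines the old bit $B$, whether a position was read, and both bits of that position. A ReLU network can interpolate any function on a finite set, so the feedforward sublayer can subtract this integer and write the required bit. Instruction (P) needs only the feedforward sublayer.

The one-bit layers of Appendix D.2 are implemented in the same way. In the notation of that proof, the score is $A(t')+\mathbf 1\{w_{t'}\text{ leaves }q_{i-1}\}$, and the value added to $A$ is $2A(t^*)+4\cdot\mathbf 1\{w_{t^*}=a_i\}$.

## C Proof of Theorem 3

### C.1 The Automaton of a Formula

List the temporal subformulas of $\psi$ as $\varphi_1\,\mathbf S\,\chi_1,\dots,\varphi_n\,\mathbf S\,\chi_n$, each after its own subformulas. Thus $n\le s$.

A **state** $z\in\{0,1\}^n$ gives their truth values at the position about to be read. The initial state is $\mathbf 0$. Reading a symbol performs the simultaneous updates

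$$
z_i\leftarrow\chi_i\vee(\varphi_i\wedge z_i).\tag{1}
$$

Here $\varphi_i$ and $\chi_i$ are Boolean functions of the symbol and of $z_1,\dots,z_{i-1}$. For the blank we set $\chi_i=0$ and $\varphi_i=1$, so that it leaves the state unchanged.

Let $\mathrm{Acc}(z)$ be the value of $\psi$ in state $z$ when all atoms are false. Then $w\in\mathbb L(\psi)$ iff $\mathrm{Acc}$ holds after reading $w$. Both (1) and $\mathrm{Acc}$ have Boolean circuits of size $O(s)$.

**Lemma 2.** *Reading a string $u$ maps $z_i$ to $\alpha\vee(\beta\wedge z_i)$. The bits $\alpha,\beta$ depend only on $u$ and the initial values of $z_1,\dots,z_{i-1}$. They are obtained from $(\alpha,\beta)=(0,1)$ by applying, at each symbol,*

$$
(\alpha,\beta)\leftarrow\bigl(\chi_i\vee(\varphi_i\wedge\alpha),\ \varphi_i\wedge\beta\bigr).\tag{2}
$$

*Moreover, $u^s$ and $u^{s+1}$ induce the same map on states.*

*Proof.* Substituting $\alpha\vee(\beta\wedge z_i)$ into (1) gives (2). The first $i-1$ bits evolve independently of the others, which gives the claim about dependence.

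Now read $u$ repeatedly, and suppose that the first $i-1$ bits are fixed by $u$ after $i-1$ repetitions. From then on, every repetition applies the same map $z_i\mapsto\alpha\vee(\beta\wedge z_i)$. This map is idempotent, so the first $i$ bits are fixed after $i$ repetitions. Induction up to $i=n\le s$ finishes the proof. ∎

### C.2 Removing the Boundary

Given $w$ of length $T$, define $x_t=w_t$ for $1\le t\le T$, and $x_t=\square$ for all other $t\in\mathbb Z$. Let $z(t)$ be the state after reading $x$ through position $t$. So $z(t)=\mathbf 0$ for $t\le0$, and $z(t)=z(T)$ for $t\ge T$.

The **infinite run** of a two-register program takes place on $x$. In it, (Y) reads position $t-1$ and (S) has default $0$.

**Lemma 3.** *The defaults can be chosen, independently of $w$ and $m$, so that the run on $w\,\square^m\,\mathrm{EOS}$ always agrees with the infinite run on positions $1,\dots,T+m$. Each (Y) then delivers to EOS the value $B(T+m)$ of the infinite run.*

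*Proof.* By induction on the instructions, all positions $t\le0$ of the infinite run hold the same pair $(A_0,B_0)$, which does not depend on $w$. Give the next instruction the default $B_0$ if it is (Y), and $A_0\wedge B_0$ if it is (S). This is what the infinite run returns when no positive position qualifies. ∎

We work in the infinite run from now on. Unless stated otherwise, every (P) leaves EOS unchanged. Since (Y) and (S) write only $B$, the bit $A$ at EOS is then free to accumulate the answer.

### C.3 Tape Programs

It is convenient to program a single tape $X\colon\mathbb Z\to\{0,1\}$ with bounded lookahead.

A **pattern** $P(t)$ is a finite conjunction of conditions. Each condition concerns one symbol $x_{t+j}$ or one bit $X(t+j)$, at a fixed offset $j\in\mathbb Z$. For a pattern $Q$, let $H_Q(t)$ be $X(t')$ for the greatest $t'<t$ satisfying $Q$, or $0$ if there is none.

A **tape program** has two kinds of instruction, each executed at all $t$ simultaneously:

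$$
\begin{aligned}
&\textbf{rewrite:} & X(t)&:=g\bigl(X(t),\,P(t)\bigr),\\
&\textbf{fetch:} & X(t)&:=g\bigl(X(t),\,P(t)\wedge H_Q(t-h)\bigr).
\end{aligned}
$$

Here $g$ is any Boolean function of two bits. In a fetch, $h\ge0$, and $P$ may test only tape bits at offsets at least $-h$. The **radius** is an upper bound on all $|j|$ and all $h$.

**Lemma 4.** *Consider a tape program with $M$ instructions and radius $r\ge1$, and let $\Delta\ge2Mr$. A two-register program of length $O(M\Delta)$, started with the initial tape in $A$, ends with $A(t)=X(t-\Delta)$, where $X$ is the final tape.*

*Proof.* We use two routines.

*Move by $j$.* Swap the registers, apply (Y) $j$ times, and swap again. This performs $A(t):=A(t-j)$ and preserves $B$.

*Scan of length $j$.* Let $C_0,\dots,C_j$ be conditions on the symbol and the $A$-bit at one position. Execute $B:=B\wedge C_0$, then (Y), then $B:=B\wedge C_1$, and so on through $C_j$. This preserves $A$ and performs

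$$
B(t):=B(t-j)\wedge\bigwedge_{i=0}^{j}C_i(t-j+i).
$$

We maintain $A(t)=X(t-\delta)$ for a known delay $\delta$, initially $0$.

*Rewrite.* The symbols and stored bits tested by $P(\tau)$ all lie at positions in $[\tau-r,\ \tau+\delta+r]$. Set $B:=1$ and scan with length $\delta+2r$ to obtain $B(t)=P(t-\delta-r)$. Move by $r$, and set $A:=g(A,B)$. The invariant now holds with delay $\delta+r$.

*Fetch.* Scan for $Q$ and move in the same way. With $\delta'=\delta+r$, this gives $B(t)=Q(t-\delta')$ and $A(t)=X(t-\delta')$. Instruction (S) then gives $B(t)=H_Q(t-\delta')$.

Without resetting $B$, scan with length $h+r$. Put $\tau=t-\delta'-r$. The scan ending at $t$ starts from $H_Q(\tau-h)$ and passes over the stored bits $X(\tau-h),\dots,X(\tau+r)$. These include every bit tested by $P(\tau)$, so we obtain $B(t)=P(\tau)\wedge H_Q(\tau-h)$. Move by $r$ and set $A:=g(A,B)$. The invariant holds with delay $\delta+2r$.

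The delay never exceeds $2Mr$, so each tape instruction costs $O(\Delta)$. A final move makes the delay exactly $\Delta$. ∎

### C.4 Cuts

Let $K=2k+2$, where $k=O(s)$ is fixed in §C.6. Put

$$
\ell=sK,\qquad \rho=|\Sigma|\,\ell K,\qquad R=2\rho+1.
$$

**Lemma 5.** *A tape program with $2\rho+1$ rewrites and radius $\ell+K$, started on any tape, produces the indicator of a set $\mathcal C\subseteq\mathbb Z$ of **cuts** with these properties.*

1. *Every integer is within distance $\rho$ of a cut. Hence consecutive cuts are at most $R$ apart.*
2. *Whether $t\in\mathcal C$ is a fixed function of $x_{t-\rho-\ell}\cdots x_{t+\rho}$.*
3. *If $c<c'$ are cuts and $c'-c\le K$, then $z(c)=z(c')$.*

*Proof.* First make every position a cut. Then run one round for each pair $(i,a)$ with $0\le i<\ell$ and $a\in\Sigma$. In that round, call $t$ *positive* if $x_{t-i}=a$, and *negative* otherwise. Delete every positive cut that has a negative cut within distance $K$.

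A round takes $2K$ rewrites, one for each offset $j$ with $1\le|j|\le K$:

$$
X(t):=X(t)\wedge\neg\bigl[\,x_{t-i}=a\ \wedge\ X(t+j)=1\ \wedge\ x_{t+j-i}\ne a\,\bigr].
$$

Negative cuts are not deleted during the round. So executing these rewrites in sequence has exactly the stated effect.

Every deleted cut is within distance $K$ of a cut that survives the round. There are $|\Sigma|\ell$ rounds, which proves (1). After $j$ rounds, the status of $t$ depends only on the symbols in $[t-jK-\ell,\ t+jK]$, which proves (2).

For (3), the cuts $c$ and $c'$ survived every round, so they had the same sign in every round. Hence $x_{c-i}=x_{c'-i}$ for $0\le i<\ell$. Put $p=c'-c$ and $u=x_{c+1}\cdots x_{c'}$. The string $x_{c-\ell+1}\cdots x_{c'}$ has period $p$, and $\ell\ge sp$. Starting from $z(c-sp)$, we therefore reach $z(c)$ by reading $u^s$ and $z(c')$ by reading $u^{s+1}$. These states are equal by Lemma 2. ∎

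A **block** is an interval $(c,c']$ between consecutive cuts. It is **long** if $c'-c>K$. By (3), the other blocks do not change the state.

### C.5 Records

Starting from the indicator of $\mathcal C$, execute

$$
X(t):=\bigl[X(t-1)=\dots=X(t+K-2)=0\bigr].
$$

This leaves ones exactly on the intervals $[c+2,\ c'-K+1]$ of the long blocks. Next execute $X(t):=X(t)\vee X(t-1)$ a total of $K-2$ times. The tape is now $1$ exactly on the intervals

$$
I_c=[c+2,\ c'-1],\qquad (c,c']\text{ a long block}.
$$

The **record** of a long block consists of $k$ **slots**, where slot $j$ is the cell $c+2j+1$ for $1\le j\le k$. Since $c'-1\ge c+2k+2$, both neighbors of every slot lie in $I_c$ and are not slots. Until the last instruction of §C.6 we write only to slots, so these neighbors remain $1$.

**Lemma 6.** *Each of the following can be performed in all records at once, using two tape instructions of radius $O(R)$.*

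- ***Gate.*** *Set slot $j$ to a conjunction of literals over other slots of the record and of conditions on symbols $x_{c+p}$ with $1\le p\le R$.*
- ***End test.*** *For a given $1\le p\le R$, set slot $j$ to a bit that is $0$ if $c+p<c'$ and $1$ if $c+p=c'$.*
- ***Lookup.*** *For $j\notin\{j_1,j_2\}$, set slot $j$ to slot $j_1$ of the most recent earlier record whose slot $j_2$ is $1$, or to $0$ if there is none.*

*Proof.* Whatever the slots contain, two adjacent cells are both $0$ iff both lie outside all the intervals $I_c$. Also, neither a cut nor the cell after it lies in such an interval. Two facts follow:

- $X(t)X(t+1)X(t+2)=001$ iff $t$ is the left endpoint $c$ of a long block.
- For a long block $(c,c']$, the least $t>c$ with $X(t)=X(t+1)=0$ is $c'$.

By the first fact, "$t$ is slot $j$ of a record" is a pattern. It asks for $001$ at offsets $-2j-1$, $-2j$ and $-2j+1$. Call it $\mathrm{Slot}_j$.

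Each operation begins by clearing its target with $X:=X\wedge\neg\mathrm{Slot}_j$. A gate then executes $X:=X\vee(\mathrm{Slot}_j\wedge P)$, where $P$ tests the operands at their fixed offsets. An end test does the same with $P$ testing $X(c+p)=X(c+p+1)=0$. This is correct by the second fact.

A lookup uses a fetch with

$$
g=\vee,\qquad P=\mathrm{Slot}_j,\qquad h=2j+1,\qquad Q(t)=\mathrm{Slot}_{j_1}(t)\wedge\bigl[X(t+2j_2-2j_1)=1\bigr].
$$

The pattern $P$ tests only tape bits at offsets at least $-h$, as required. The target receives $H_Q(c)$, and the slots to the left of $c$ are exactly those of earlier records. ∎

Gates include negation, conjunction and copying. So a record can evaluate any Boolean circuit using one scratch slot per gate, and can reuse these slots afterwards.

### C.6 The Simulation

Let $e(t)$ be the least cut that is at least $t-3$.

**Lemma 7.** *Let $F$ be $\mathrm{Acc}$ or the indicator of a single state. A tape program with $O(s^5)$ instructions and radius $O(s^3)$, started on any tape, ends with $X(t)=F(z(e(t)))$ for all $t$. The cuts are the same for all these $F$.*

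*Proof.* A record holds an output bit in slot $1$, two state vectors $\mathit{in}$ and $\mathit{cur}$, three bits $\alpha$, $\beta$ and $\mathit{live}$, and $O(s)$ scratch slots. This fixes $k=O(s)$. The loops below are unrolled into instructions and use no counters, so $k$ does not depend on $K$ or $R$.

Construct the cuts and the records, and set $\mathit{in}:=\mathbf 0$. For an index $i$, define the routine $\mathrm{Replay}(i)$:

1. Set $\mathit{cur}:=\mathit{in}$, $(\alpha,\beta):=(0,1)$ and $\mathit{live}:=1$.
2. For $p=1,\dots,R$:
   - If $\mathit{live}=1$, update $(\alpha,\beta)$ by (2) and $\mathit{cur}$ by (1), using the symbol $x_{c+p}$ and the old value of $\mathit{cur}$.
   - Perform the end test for $p$. If it returns $1$, set $\mathit{live}:=0$.

Each iteration consists of $O(s)$ gates and one end test. Every block has length at most $R$, so each record processes exactly the symbols of its own block.

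We now run phases $i=1,\dots,n$. The invariant before phase $i$ is that, in the record of every long block $(c,c']$, the first $i-1$ bits of $\mathit{in}$ agree with $z(c)$.

Phase $i$ begins with $\mathrm{Replay}(i)$. By Lemma 2, the resulting $\alpha$ and $\beta$ depend only on the block and on those $i-1$ bits. Hence

$$
z(c')_i=\alpha\vee\bigl(\beta\wedge z(c)_i\bigr).
$$

So a long block sets bit $i$ to $\alpha$ if $\alpha\vee\neg\beta$ holds, and preserves it otherwise. All other blocks preserve it by Lemma 5. It follows that $z(c)_i$ is the $\alpha$ of the most recent earlier record satisfying $\alpha\vee\neg\beta$, or $0$ if there is none. We compute this condition in a scratch slot, and one lookup writes the answer to $\mathit{in}_i$. This establishes the invariant for phase $i+1$.

After phase $n$ we have $\mathit{in}=z(c)$. One more replay, ignoring $\alpha$ and $\beta$, gives $\mathit{cur}=z(c')$. Write $F(\mathit{cur})\oplus F(\mathbf 0)$ into slot $1$, and finish with the fetch

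$$
X(t):=H_{\mathrm{Slot}_1}(t)\oplus F(\mathbf 0).
$$

Slot $1$ is the cell $c+3$. It lies before $t$ iff $c<t-3$, which holds iff its block ends at or before $e(t)$. If there is such a long block, the last one ends in the state $z(e(t))$, because the remaining blocks up to $e(t)$ do not change the state. If there is none, then $z(e(t))=\mathbf 0$. In both cases $X(t)=F(z(e(t)))$.

Finally, $R=O(s^3)$. The $n+1$ replays use $O(s\cdot R\cdot s)=O(s^5)$ instructions, and this bounds the rest of the program too. ∎

### C.7 Reading the Answer

By Lemmas 4 and 7, there is one delay $\Delta=O(s^8)$ with the following property. For each $F$ in Lemma 7, a two-register program $\mathcal P_F$ of length $O(s^{13})$ ends with

$$
A(t)=F\bigl(z(e(t-\Delta))\bigr),
$$

whatever the registers held before it started.

**Part (b).** Take $m_0=\Delta+3$ and run $\mathcal P_{\mathrm{Acc}}$. For $m\ge m_0$ we have $e(T+m-\Delta)\ge T$, so $A(T+m)=\mathrm{Acc}(z(T))$. Copy $A$ to $B$, apply (Y), and let EOS copy $B$ to $A$. Lemma 3 transfers this computation to the finite input.

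**Part (a).** Put $E=\Delta+\rho+\ell+4$, and let

$$
u=x_{T-E+1}\cdots x_T,\qquad e^*=e(T-\Delta).
$$

All symbols after $T$ are blank. By Lemma 5(2), $u$ therefore determines, relative to $T$, which positions from $T-\Delta-3$ onward are cuts. In particular, it determines $e^*-T$.

If $e^*\ge T$, then $z(T)=z(e^*)$. Otherwise, $z(T)$ is obtained from $z(e^*)$ by reading the last $T-e^*$ symbols of $u$. So there is a set $\mathcal G\subseteq(\Sigma\cup\{\square\})^E\times\{0,1\}^n$, independent of $w$, such that

$$
w\in\mathbb L(\psi)\iff(u,z(e^*))\in\mathcal G.
$$

For each $(u',q)\in\mathcal G$ in turn, do the following.

1. Run $\mathcal P_F$, where $F$ is the indicator of $q$.
2. Set $B:=1$ and scan, so that $B(t)=1$ iff $x_{t-E+1}\cdots x_t=u'$ and $A(t)=1$.
3. Apply (Y), and at EOS set $A:=A\vee B$.

The bit $A$ at EOS ends up equal to $1$ iff $(u,z(e^*))\in\mathcal G$. Lemma 3 with $m=0$ transfers the computation to $w\,\mathrm{EOS}$. This includes strings shorter than $E$, whose missing symbols are supplied by the defaults. The length of the program is $O(|\mathcal G|\,s^{13})=2^{O(s^8)}$. ∎

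**Outputs at every position.** All instructions are causal. So after step 2, $B(t)$ has the value it would have on the input $w_1\cdots w_t$. With a third bit, every position can accumulate its own disjunction and decide its own prefix. Repeating this for $j$ languages uses $2+j$ bits.

## D Remaining Proofs

### D.1 Proof of Proposition 5

Over $\{a,b,\#\}$, consider the strings whose last $d+1$ symbols also occur as a substring ending at an earlier position.

In $d$ layers, each position collects its last $d+1$ symbols by reading its predecessor, with a special value for missing symbols. One layer, scoring equality of these windows, checks for an earlier occurrence. A last layer copies the answer to EOS. This uses $O(d)$ bits per position.

For $Y\subseteq\{a,b\}^d$, let $w_Y$ be the concatenation of the strings $\#u$ over $u\in Y$. For $u\in\{a,b\}^d$, the string $w_Y\#u$ is in the language iff $u\in Y$. So every DFA for the language has at least $2^{2^d}$ states.

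A layer can be evaluated from left to right by remembering the list of distinct values it has received. The list is ordered by last occurrence under $\blacktriangleright$, and by first occurrence under $\blacktriangleleft$, as in Jerad et al. (2025). For a fixed number of bits, the number of such lists is a constant $C$. A UHAT of depth $D$ thus gives a DFA with at most $C^D$ states, in which the padding and EOS only determine which states accept. Hence $D\ge2^d/\log_2C$. ∎

### D.2 Proof of Theorem 6

One inclusion is Lemma 1. For the other, take a partially ordered DFA with initial state $q_0$. Say that a symbol **leaves** a state if its transition from that state is not a self-loop.

A **chain** is a sequence of $j\ge1$ transitions $q_0\xrightarrow{a_1}q_1\cdots\xrightarrow{a_j}q_j$, none of which is a self-loop. There are finitely many chains. A string **follows** a chain if these are the first $j$ state changes in its run. Call the chain **switching** if exactly one of $q_{j-1}$ and $q_j$ is accepting.

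Acceptance flips once for each switching chain that the input follows. Therefore

$$
\mathbf 1\{w\text{ is accepted}\}=\mathbf 1\{q_0\text{ is accepting}\}\oplus\bigoplus_{\text{switching chains}}\mathbf 1\{w\text{ follows the chain}\}.
$$

Initialize the bit $A$ at EOS to the first term. For each switching chain, set $A:=1$ at all other positions, and then use one layer for each $i=1,\dots,j$ to compute

$$
y(t)=\blacktriangleleft_{t'}\,\bigl[\,t'<t,\ A(t')\wedge(w_{t'}\text{ leaves }q_{i-1})\,\bigr]\ \ (w_{t'}=a_i):0.
$$

Positions other than EOS set $A:=y$. EOS keeps its bit if $i<j$, and sets $A:=A\oplus y$ if $i=j$.

We claim that in layer $i$, $y(t)=1$ iff $w_1\cdots w_{t-1}$ follows the first $i$ transitions of the chain. By induction, if $w$ does not follow the first $i-1$ transitions, then no input position has $A=1$, and $y$ is zero everywhere. If it does, the input positions with $A=1$ are exactly those after these transitions. The leftmost of them whose symbol leaves $q_{i-1}$ is where the next state change occurs. The layer tests that this position is before $t$ and carries $a_i$, which proves the claim.

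Taking $t=T+1$ and $i=j$ shows that EOS accumulates the displayed sum. ∎

### D.3 Proof of Theorem 7

Let $\Pi$ be the set of two-bit $\blacktriangleright$ layers over $\Sigma$, where scoring functions that induce the same rankings are identified. This set is finite. A prompt $\pi$ is then a description of a two-bit UHAT.

Every position holds its symbol and a phase in $\{0,1,2\}$. The phase starts at $0$ and advances modulo $3$ at each application of $U$. Prompt positions also hold a status, which is *waiting*, *current* or *done*, and is initially *waiting*. The other positions hold two bits, initially zero, and an instruction in $\Pi\cup\{\mathrm{skip}\}$. The layer acts according to the phase.

- **Phase 0.** A current prompt position becomes done. Each waiting position looks for a waiting position to its left, and becomes current if there is none.
- **Phase 1.** Each non-prompt position looks for the current prompt position and copies its symbol as the instruction. If there is none, the instruction is skip.
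- **Phase 2.** Each non-prompt position applies the scoring function and update of its instruction, ranking prompt positions below all others. If it reads a prompt position, it treats the result as $\bot$. The instruction skip leaves the bits unchanged.

In each phase, the scores depend only on the values at the two positions, and the update depends only on the position's own value and the value it reads. So $U$ is a single layer over a finite set.

The $j$th group of three applications executes the $j$th layer of $\pi$ on $w\,\mathrm{EOS}$. After $3|\pi|$ applications, the two bits no longer change. Accepting on the first bit at EOS therefore gives exactly the languages of two-bit $\blacktriangleright$ UHATs. By Corollary 4, these are the star-free languages.

Phases 0 and 1 do not depend on tiebreaking. The same construction with one-bit $\blacktriangleleft$ layers, together with Theorem 6, proves the leftmost statement. ∎
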